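# Unlearn Without Burning: Neutralizing Perturbed Unlearning Requests with Short Digests and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) showed that slightly perturbed deletion requests can ruin an unlearned model, and that the checks they tested could not separate such requests from honest re-encodings. We show that the perturbation can be erased without being detected and without storing the training set.

We give two polynomial-time defenses, valid for arbitrary data in $\mathbb R^d$ and arbitrary unlearning algorithms. Both tolerate Euclidean distortion $\varepsilon$ and introduce Gaussian noise of a chosen variance $v$. The attacker retains only the choice of which examples to delete, and when. We count data-dependent bits and treat random keys as free.

- With hidden keys, $\tilde O(1+\varepsilon^2/v)$ bits per example, in any dimension, turn every accepted request into the true example plus fresh Gaussian noise, up to a small statistical error.
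- With exposed keys and a collision-resistant hash, one can train on noisy copies and recover those copies exactly. For fixed $v$ and $\sigma=\varepsilon/\sqrt d$, this takes $\frac d2\log_2(1+\sigma^2/v)+o(d)$ bits per example, plus one hash value.

We also determine the exact asymptotic trade-off between memory and error for Gaussian mean estimation with random deletions and Gaussian request noise, when $d\to\infty$ and $d\ll n\le d^{O(1)}$. The second defense attains it. The lower bound covers every scheme that forgets its honest requesters, and uses an attacker who sees neither the data nor the model.

## 1 Introduction

Machine unlearning (Cao & Yang, 2015) lets the owners of training examples withdraw them from a trained model. A learner produces $f=\mathsf L(\mathcal D_{\rm train})$. An unlearner later receives a forget set and returns $\mathsf U(f,\mathcal D_{\rm forget})$. Because users supply the forget set, the server can hope to discard its training data.

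Huang et al. (2024) found that this interface is dangerous. Barely visible changes to the requested images made gradient-ascent unlearning destroy their classifiers. Demanding exact copies would turn away a user whose image has been saved as a JPEG. The hashes and embeddings they tested, which tolerate such changes, also admitted stealthy attacks. The only protocol in their study that keeps perturbations away from the unlearner retrieves the original example from a stored training set.

**Our contributions.** We study the two questions this leaves open. (Q1) *Can perturbations be neutralized, for an arbitrary unlearning algorithm, without keeping the training set?* (Q2) *How much must the server remember?* Throughout, memory means data-dependent bits.

- For Q1, we give a defense with hidden keys and $\tilde O(1+\varepsilon^2/v)$ bits per example (§3.1). It converts any accepted request for $x$ into a sample statistically close to $\mathcal N(x,vI)$, even under adaptive attack. Robustness to adversarial perturbations thus reduces to robustness to Gaussian noise. For additive Lipschitz updates that already include such noise, the defense costs no accuracy.
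- For unlearners that need exact requests, and attackers who see the keys, we give a second defense (§3.2). It trains on noisy copies and, barring a hash collision, passes only those same copies to the unlearner. For fixed $v$ and $\sigma=\varepsilon/\sqrt d$, it stores $\frac12\log_2(1+\sigma^2/v)+o(1)$ bits per coordinate and one hash value per example.
- For Q2, we solve Gaussian mean estimation (§4). Suppose that each user leaves with probability $\alpha$, honest requests carry $\mathcal N(0,\sigma^2I)$ noise, and the server stores $R$ bits per data coordinate. When $d\to\infty$ and $d\ll n\le d^{O(1)}$, the least squared error compatible with forgetting, under small perturbations of the requests, is
$$
(1+o(1))\,\frac{d}{(1-\alpha)n}\left(1+\frac{\alpha\sigma^2}{(1+\sigma^2)(4^R-1)}\right).
$$
Without an attacker, error $O(d/n)$ needs only $O(d\log d)$ bits in this regime. With one, it needs $\Theta(nd)$ bits.

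## 2 Machine Unlearning with Perturbed Requests

### 2.1 Threat Model

**The server.** The training set is $x_1,\dots,x_n\in\mathbb R^d$. Class labels, if any, are stored separately. Each example has an independent random *key* and a short *digest*, computed from the example and its key. A request is a pair $(i,x')$. The server either rejects it or passes a vector $\hat x$ to $\mathsf U$. After accepting a request for $i$, it erases that digest and rejects all later requests for $i$.

Keys are tables of data-independent random values, sampled on demand. Neither our upper bounds nor our lower bound charge for them. An implementation would derive them from one pseudorandom seed, making the guarantees computational. Running times count real arithmetic, rounding, elementary functions and sampling at unit cost.

**The adversary.** Honest requests satisfy $\|x'-x_i\|\le\varepsilon$. The adversary may send any vectors, adaptively. It knows the training set, sees the entire state of $(\mathsf L,\mathsf U)$, and learns which requests are accepted. We distinguish two settings:

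- *Hidden keys:* the adversary does not see the keys or digests.
- *Exposed keys:* the adversary sees everything.

### 2.2 Hidden-key and Exposed-key Defense Methods

**Hidden-key defense.** Put $e=x-x'$. A short digest cannot determine $e$, but it can let the server sample a Gaussian centered at $e$. If $g\sim\mathcal N(0,I)$ is kept with probability proportional to $\exp(\lambda\langle g,e\rangle)$, the kept vector has law $\mathcal N(\lambda e,I)$. Two stored bits suffice to make this decision almost exactly, although they are computed before $x'$ is known.

**Algorithm 1.** The parameters are $\varepsilon$, $v$ and $\delta_0\le1/2$. For a large absolute constant $C$, set
$$
A=1+\varepsilon^2/v,\qquad r=\lceil CA\ln(2A/\delta_0)\rceil,\qquad \lambda=(rv)^{-1/2},
$$
$$
q(t)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}j^{-2}\exp\!\left(-\frac{j^2t^2}{2\varepsilon^2}\right).
$$

*Digest of $x$.*

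1. Store $\lceil60\ln(1/\delta_0)\rceil$ *gate bits* $\lfloor\langle g,x\rangle/(\pi\varepsilon)+U\rfloor\bmod2$. Each uses its own key entries $g\sim\mathcal N(0,I)$ and $U\sim{\rm Unif}[0,1)$.
2. For $l=1,\dots,24r$, take a new key entry $g_l\sim\mathcal N(0,I)$ and draw $E_l\sim{\rm Exp}(1)$. Store $\beta_l=\lfloor\lambda\langle g_l,x\rangle+E_l\rfloor\bmod4$.

*On request $x'$.*

3. Compute the gate bits of $x'$. Reject if the fraction differing from the stored bits exceeds $(q(\varepsilon)+q(2\varepsilon))/2$.
4. For each $l$, put $a'_l=\lambda\langle g_l,x'\rangle$ and $j_l=\lceil a'_l\rceil+1$. If $\beta_l\equiv j_l\pmod4$, keep $l$ with probability $\exp(j_l-a'_l-2)$.
5. Return $\hat x=x'+\frac1{r\lambda}\sum g_l$, summing over the first $r$ kept indices. If fewer than $r$ are kept, return $0$.

**Exposed-key defense.** An attacker who knows the vectors $g_l$ can perturb orthogonally to them. Our second defense therefore fixes a noisy copy $\hat x$ before training and rebuilds it from each request. The copy is chosen from a sparse random set, so a short digest identifies it among the points near $x'$.

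**Algorithm 2.** Let $\varepsilon=\sigma\sqrt d$, and let $\mathsf{Hash}$ have $h$ output bits. Set
$$
b=\lceil\sqrt{\ln d}\,\rceil,\qquad \gamma=b^{-1/4},\qquad Z=2^{\lceil\ln^2d\rceil},\qquad k_0=\Big\lceil\tfrac b2\log_2(1+\sigma^2/v)+6\gamma b\Big\rceil.
$$
Pad with fewer than $b$ zeros so that $d=Bb$, and discard the padding on output. Let $\nu$ be the fraction of $[-1,1]^b$ occupied by the unit ball.

*Key.* Draw a Haar-random orthogonal matrix $O$. Independently for each block $j\le B$, draw:

- a radius $\rho_j\sim\sqrt v\,\chi_{b+2}$;
- shifts $s_{j,1},s_{j,2},\dots$, independent and uniform in $[0,2\rho_j)^b$;
- an independent uniform $k_0$-bit *color* for each pair $(t,z)\in\mathbb N\times\mathbb Z^b$.

Write $c_j(t,z)=s_{j,t}+2\rho_jz$.

*Copy and digest of $x=x_i$.*

1. Split $Ox$ into blocks $u_1,\dots,u_B$. Let $(t_j,z_j)$ be the pair with least $t$ such that $\|c_j(t,z)-u_j\|<\rho_j$.
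2. Give the learner $\hat x=O^\top(c_j(t_j,z_j))_{j\le B}$.
3. Store the colors of these pairs and the value $\mathsf{Hash}(i,(t_j,z_j)_j)$. Also store a Reed–Solomon syndrome of the word $((t_j,z_j)\bmod Z)_{j\le B}$ that corrects $\lceil B/\ln^4d\rceil$ errors.

*On request $x'$.*

4. Split $Ox'$ into blocks $u'_j$. If $\rho_j\ge(1-\gamma)\sqrt{vb}$, list the pairs with
$$
t\le b/\nu,\qquad \|c_j(t,z)-u'_j\|\le r_0:=(1+\gamma)\sqrt{(v+\sigma^2)b}.
$$
Guess a listed pair with the stored color. If there is none, guess arbitrarily.
5. Correct the guesses modulo $Z$ using the syndrome, and reject if decoding fails. Lift each $t_j$ to $\{1,\dots,Z\}$, and each $z_j$ to the representative nearest $(u'_j-s_{j,t_j})/(2\rho_j)$.
6. Reject if the hash of the result differs from the stored value. Otherwise return the vector that these pairs define in step 2.

## 3 Guarantees

The proofs for this section are in Appendices A and B.

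### 3.1 Hidden-key Defense

We compare Algorithm 1 with an *ideal server* that holds the training set. For an example not yet deleted, this server accepts requests within distance $\varepsilon$, rejects those beyond $2\varepsilon$, and uses the gate in between. On acceptance it passes $x_i+\zeta$ to $\mathsf U$, where $\zeta\sim\mathcal N(0,vI)$ is fresh.

Against the ideal server, the submitted vectors affect only which examples are deleted, and when.

**Theorem 3.1 (Erasing perturbations).** *Let $\varepsilon,v>0$, $\delta\in(0,1)$ and $A=1+\varepsilon^2/v$. Run Algorithm 1 with $\delta_0=\delta/(2nQ)$. For every training set and every pair $(\mathsf L,\mathsf U)$:*

1. *Each digest has $k=O(A\log(2nQA/\delta))$ bits. Computing a digest or processing a request takes $O(kd)$ operations.*
2. *For every hidden-key adversary making at most $Q$ requests, however powerful, the transcripts of the real and ideal servers are within total variation distance $\delta$. The transcript includes all requests, decisions, inputs to $\mathsf U$ and models.*

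No smoothness of $\mathsf U$ is assumed. How well $\mathsf U$ performs on Gaussian-noised requests remains a property of $\mathsf U$, but it can be evaluated without searching over perturbations.

**Noisy additive updates are protected at no cost in accuracy.** Suppose $\mathsf U$ handles a request $x$ by
$$
w\leftarrow w+\psi(x)+\mathcal N(0,vI),
$$
where $\psi$ is $L$-Lipschitz and is fixed at the end of training. Examples include noisy gradient or influence steps evaluated at the trained weights, when these are Lipschitz in the input.

**Corollary 3.2.** *For such an unlearner, hidden keys and $\tilde O(1+L^2\varepsilon^2/v)$ bits per example suffice for the following, up to total variation distance $\delta$ over $Q$ requests. Every request within $\varepsilon$ of its undeleted example is accepted. Every accepted request updates the weights with the same law as the exact example would.*

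**The linear attack of Huang et al. is stopped.** Their Appendix C takes $x_i\sim\mathcal N(0,I/d)$ with labels $y_i\in\{\pm1\}$. It learns $\sum_i y_ix_i$ and unlearns by subtraction. There, $O(\sqrt n/\varepsilon)$ perturbed requests make the predictor misclassify the retain set.

**Corollary 3.3.** *In that setting, let $m\le n$ and $d\ge Cn^2\ln(2n/\delta)$. With hidden keys and $\tilde O(1+\varepsilon^2m)$ bits per example, the following holds with probability at least $1-3\delta$ against any adversary making $Q$ requests. After each of the first $m$ accepted requests, every retained example is classified correctly.*

For $\varepsilon\le1$ and their number of requests, this is $\tilde O(\sqrt n)$ bits for an example with more than $n^2$ coordinates.

### 3.2 Exposed-key Defense

Write ${\rm negl}(d)$ for a quantity that decays faster than every inverse polynomial.

**Theorem 3.4 (Recovering a noisy copy).** *Fix $\sigma,v>0$ and let $d\to\infty$. Algorithm 2 runs in expected polynomial time and stores*
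$$
\frac d2\log_2\Big(1+\frac{\sigma^2}{v}\Big)+o(d)+h
$$
*bits per example. For every $x\in\mathbb R^d$:*

1. *The copy $\hat x$ has law exactly $\mathcal N(x,vI)$.*
2. *If $x'$ is chosen independently of the key and $\|x'-x\|\le\sigma\sqrt d$, the algorithm returns $\hat x$ with probability $1-{\rm negl}(d)$.*
3. *On any request, even one chosen using the key and digest, the algorithm rejects, returns $\hat x$, or encounters a collision of $\mathsf{Hash}$.*

So, unless a collision occurs, every input to $\mathsf U$ is an exact member of the set on which $\mathsf L$ was trained. Any guarantee that $(\mathsf L,\mathsf U)$ has for all valid request sequences then holds for this noisy training set under attack. If $\mathsf{Hash}$ is a random oracle evaluated at most $Q$ times outside training, a collision with a stored value for the same index has probability at most $Q2^{-h}$.

## 4 Limits of Defensive Mechanisms

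Our defenses recover something about each requested example. A defense tailored to one task might hope to do better, for instance by filtering requests in bulk or by storing only aggregates. For Gaussian mean estimation, no such method improves even the leading constant.

### 4.1 Setup and a Blind Attack

**The task.** Draw $\mu\sim\mathcal N(0,I_d)$ and then $X_1,\dots,X_n$ independently from $\mathcal N(\mu,I_d)$. Each user joins the forget set $F$ independently with probability $\alpha\in(0,1)$. An honest user $i$ submits $(i,X_i+\sigma\xi_i)$, where $\sigma>0$ and the $\xi_i\sim\mathcal N(0,I_d)$ are independent.

**Schemes.** A scheme of *rate* $R>0$ maps the data and a key to a state $M$ of at most $ndR$ bits. The state includes the model and any tickets handed to users. From the key, $M$ and the batch of requests, the scheme outputs $\hat\mu$. Both maps are arbitrary. Its normalized error $K\ge0$ is defined by
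$$
K^2=\frac nd\,\mathbb E\|\hat\mu-\mu\|^2 .
$$

**The blind attack.** Put $t=(d/n)^{1/4}$ and $p=(d/n)^{1/6}$. Each requester is corrupt independently with probability $p$. The attacker draws one vector $\theta\sim\mathcal N(0,\sigma^2t^2I/d)$ and adds it to every corrupt request.

The attack uses no data, model or queries. As $n/d\to\infty$, it changes a vanishing fraction of the requests by a vector of vanishing norm.

**Forgetting.** Let $H\subseteq F$ be the honest requesters. A scheme is *$\eta$-forgetting* under an attack if the law of $(\mu,H,\hat\mu,X_H)$ changes by at most $\eta$ in total variation when $X_H$ is replaced by fresh samples from $\mathcal N(\mu,I)$, leaving the other three entries unchanged. Thus honest users must be protected from membership inference even when other users misbehave. This rules out ignoring a suspicious batch.

### 4.2 The Exact Trade-off

Define
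$$
D=\frac{\sigma^2}{1+\sigma^2},\qquad K_*^2=\frac1{1-\alpha}\Big(1+\frac{\alpha D}{4^R-1}\Big).
$$

**Theorem 4.1 (Memory versus error).** *In the setting of §4.1:*

1. *Let $n\ge2d$. Every scheme of rate $R$ that is $\eta$-forgetting under the blind attack has, under that attack,*
$$
K\ge\frac{K_*}{1+\kappa K_*},\qquad \kappa=C_{\alpha,\sigma}\big(\eta^{1/4}+(d/n)^{1/12}\big),
$$
*where $C_{\alpha,\sigma}$ depends only on $\alpha$ and $\sigma$.*
2. *Fix $\alpha,\sigma,R$ and $\iota>0$, and let $d\to\infty$ with $d\le n\le d^{O(1)}$. An expected polynomial-time scheme of rate $R$, built from Algorithm 2, has $K^2\le K_*^2+\iota+o(1)$ and is ${\rm negl}(d)$-forgetting under the blind attack. The same holds, with $H=F$, under every key-independent attack that moves each request by at most $d^{1/4}$. Such an attack may depend on all the data.*

The proof is in Appendix C. When $n/d\to\infty$ and $\eta\to0$, the two parts match.

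**The attacker is what makes memory necessary.** Without an attack, the server can store a dithered rounding of $\sum_jX_j$ in $O(d\log d)$ bits, subtract the requests, and divide by $n-|F|$. This forgets $X_F$ and gives
$$
K^2\to\frac1{1-\alpha}\Big(1+\frac{\alpha\sigma^2}{1-\alpha}\Big).
$$
Under the blind attack with $n/d\to\infty$, every $o(1)$-forgetting scheme with $o(nd)$ bits has $K\to\infty$.

## 5 Discussions

### 5.1 Protection even when requests carry no index

With hidden keys, the server can try the gates in order and use the first that accepts. The proof of Theorem 3.1 already allows $Q$ queries to each gate, so its error bound is unchanged. If the training examples are more than $3\varepsilon$ apart, an honest request is more than $2\varepsilon$ from every other example and reaches the right one.

### 5.2 What an attacker can still do

Neither defense restricts which valid deletions are requested. Huang et al. show that this choice can itself be harmful, even when the server stores all the data. Our results reduce perturbation attacks to this selection problem, at the price of Gaussian noise. They do not solve it, and they do not check who owns an example.

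## 6 Related Work

**Attacks on unlearning.** Besides Huang et al. (2024), Hu et al. (2024) use manipulated requests to cause excessive unlearning, and recent work hijacks multimodal unlearning with perturbed photographs (arXiv:2612.15812). These works attack particular methods. We know of no earlier defense with a proof that covers arbitrary unlearners, tolerates distortion and avoids storing the data.

**Memory for unlearning.** Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) study the storage needed for exact, valid requests. In our task such requests need almost no memory, so the cost in Theorem 4.1 has a different source. The first step of its proof is the correlation identity behind tracing and score attacks (Dwork et al., 2015; Cai et al., 2021).

**Coding with side information.** Algorithm 2 is assembled from known ideas:

- Recovery from a nearby input is the purpose of secure sketches (Dodis et al., 2008), and the hash check follows Boyen et al. (2005).
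- The rate comes from Wyner–Ziv coding (Wyner & Ziv, 1976). Efficient codes are known for memoryless sources (Korada & Urbanke, 2010).
- The blocks use ball carving (Andoni & Indyk, 2006), with a random radius that makes the error Gaussian (Ling & Li, 2024). They are joined by concatenation (Forney, 1966).

Our contribution here is its use for unlearning and the proof that the resulting trade-off is optimal.

**Channel simulation.** The protocol of Braverman & Rao (2014) suggests the $\varepsilon^2/v$ scaling of Theorem 3.1, but it searches exponentially many candidates. Fast simulation is known for certain memoryless channels (Sriramu et al., 2024). Mayekar et al. (2021) give efficient low-error estimates with side information, but without an error law independent of that side information. To our knowledge, the sampler in Algorithm 1 is new. It is a rejection kernel in the spirit of Brennan et al. (2018), and its gate is the quantizer of Boufounos (2012).

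**Adversarial robustness.** Randomized smoothing (Cohen et al., 2019) adds noise around the submitted point, so the perturbation still shifts the mean. Our noise is centered at the true example. Sketches can fail under repeated adaptive queries (Hardt & Woodruff, 2013). Our gates avoid this because their first acceptance is their last use.

## 7 Conclusion

For arbitrary unlearning algorithms, short digests can replace Euclidean perturbations of requests by Gaussian noise. For Gaussian mean estimation with random deletions and $d\ll n\le d^{O(1)}$, this approach gives the asymptotically optimal trade-off between memory and error.

Several limitations remain. We report no experiments and do not analyze finite-precision implementations. The $o(d)$ term in Theorem 3.4 is only slightly sublinear. The lower bound concerns one task and shows a loss of statistical efficiency, not a total collapse of accuracy. We leave open whether the exact recovery of Theorem 3.4 is possible in polynomial time with the dimension-free digests of Theorem 3.1.

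## Ethics Statement

This work is theoretical and mainly defensive. Its one attack concerns a synthetic estimation problem. Digests carry information about training examples and should be treated as personal data.

# Appendices

## A Analysis of the Hidden-key Defense

We first analyze one fixed request.

**Lemma A.1.** *Fix $x$ and $x'$, and put $e=x-x'$.*

1. *The gate rejects with probability at most $\delta_0$ if $\|e\|\le\varepsilon$. It accepts with probability at most $\delta_0$ if $\|e\|>2\varepsilon$.*
2. *If $\|e\|\le2\varepsilon$, the output of steps 4–5 is within total variation distance $\delta_0$ of $\mathcal N(x,vI)$.*

*Proof.*

**Part 1.** For $U$ uniform in $[0,1)$, the integers $\lfloor a+U\rfloor$ and $\lfloor a+s+U\rfloor$ have different parities with probability
$$
{\rm dist}(s,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{\cos(\pi js)}{j^2}.
$$
Substitute $s=\langle g,e\rangle/(\pi\varepsilon)$ and average over $g$. The gate bits therefore disagree independently, each with probability $q(\|e\|)$. The function $q$ is increasing, and
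$$
q(2\varepsilon)-q(\varepsilon)\ge\tfrac4{\pi^2}\big(\exp(-\tfrac12)-\exp(-2)\big)>0.19.
$$
Hoeffding's inequality bounds either error by $\exp(-2\cdot0.095^2\cdot60\ln(1/\delta_0))\le\delta_0$.

**Part 2.** Consider one trial and drop the subscript $l$. Put $a=\lambda\langle g,x\rangle$. Since $j-a'\in[1,2)$, the probability in step 4 is at most one.

Suppose $|a-a'|\le1$. Then $j-3<a\le j$, so the attainable values of $\lfloor a+E\rfloor$ congruent to $j$ are $j,j+4,\dots$. An integer $i\ge a$ is attained with probability $\exp(a-i)(1-\exp(-1))$. Summing over these values and multiplying by $\exp(j-a'-2)$ gives
$$
\Pr[\text{keep}\mid g]=c_0\exp(\lambda\langle g,e\rangle),\qquad c_0=\frac{\exp(-2)(1-\exp(-1))}{1-\exp(-4)}\in\Big(\frac1{12},\frac1{11}\Big). \tag{1}
$$

Let $s=\lambda\|e\|$. For large $C$,
$$
s^2\le\frac{4\varepsilon^2}{rv}\le\frac4{C\ln(2A/\delta_0)}\le\frac14 .
$$
Record the outcome of a trial as $g$ if it is kept and as $\bot$ otherwise. An *ideal trial* outputs a sample of $\mathcal N(\lambda e,I)$ with probability $c_0\exp(s^2/2)\in(1/12,1)$, and outputs $\bot$ otherwise. On $\mathbb R^d$, its density is $c_0\exp(\lambda\langle g,e\rangle)$ times the standard Gaussian density.

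By (1), the real and ideal densities agree wherever $|\lambda\langle g,e\rangle|\le1$. The total variation distance between the outcomes is at most the sum of their masses on the remaining vectors. This is at most
$$
\Pr[|\mathcal N(0,s^2)|>1]+\Pr[|\mathcal N(s^2,s^2)|>1]\le4\exp\Big(-\frac1{4s^2}\Big)\le4\Big(\frac{\delta_0}{2A}\Big)^{C/16}.
$$

The $24r$ trials are independent. By a Chernoff bound, fewer than $r$ ideal trials are kept with probability at most $\exp(-r/4)$. Given which ideal trials are kept, their vectors are independent samples of $\mathcal N(\lambda e,I)$. When at least $r$ are kept, the output thus has law
$$
\mathcal N\Big(x'+e,\frac{I}{r\lambda^2}\Big)=\mathcal N(x,vI).
$$
The total error is at most $96r(\delta_0/2A)^{C/16}+\exp(-r/4)$. For a large enough absolute $C$, this is at most $\delta_0$. ∎

*Proof of Theorem 3.1.*

**Part 1.** The digest has $48r+\lceil60\ln(1/\delta_0)\rceil$ bits. Each bit costs $O(d)$ operations to create or use.

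**Part 2.** Call a gate decision *wrong* if it rejects within distance $\varepsilon$ or accepts beyond $2\varepsilon$.

Fix $i$ and all randomness except the key of gate $i$. Consider the run in which every request for $i$ is rejected. It yields a list of at most $Q$ requests for $i$ that does not depend on this key. The real run agrees with it until gate $i$ first accepts, after which that gate is never used. So the real queries to gate $i$ form a prefix of the list.

By Lemma A.1(1), gate $i$ makes a wrong decision with probability at most $Q\delta_0$. Overriding all wrong decisions therefore changes the transcript by at most $nQ\delta_0$ in total variation.

In the resulting system, the sampler for example $i$ runs at most once, on a request within $2\varepsilon$ of $x_i$. Its vectors, exponentials and coins are independent of the preceding transcript and are never reused. By Lemma A.1(2), conditionally on that transcript, its output can be coupled with a fresh sample of $\mathcal N(x_i,vI)$ except with probability $\delta_0$.

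Coupling all the samplers gives the ideal server. The total error is at most $nQ\delta_0+n\delta_0\le\delta$. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 to the vectors $\psi(x_i)$ with tolerance $L\varepsilon$. Process a request $x'$ as $\psi(x')$, and add the returned vector to $w$ with no further noise. The ideal server returns $\psi(x_i)+\mathcal N(0,vI)$, which is the original update. ∎

*Proof of Corollary 3.3.* Take $v=1/(16m\ln(2nm/\delta))$, and pass to the ideal server at cost $\delta$. By standard Gaussian tail bounds, with probability at least $1-\delta$,
$$
\tfrac34\le\|x_j\|^2\le2,\qquad |\langle x_i,x_j\rangle|\le\tfrac1{4n}\quad\text{for all }i\ne j.
$$
Then $y_j\langle\sum_{i\in S}y_ix_i,x_j\rangle\ge1/2$ for every set $S$ and every $j\in S$.

Each noise vector is fresh and symmetric. So after $t\le m$ acceptances, the predictor is the retained sum plus a vector $\mathcal N(0,tvI)$ independent of the data. (If the adversary stops early, extend the sequence of noise vectors.) The inner product of this vector with $x_j$ has magnitude at least $1/2$ with probability at most $2\exp(-1/(16mv))=\delta/(nm)$. A union bound over $j$ and $t$ finishes the proof. ∎

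## B Analysis of the Exposed-key Defense

We use three standard tools. For the first, see Wainwright (2019, Chapter 2). The third is syndrome decoding of Reed–Solomon codes.

**Fact B.1.**

1. *Let $g\sim\mathcal N(0,I_b)$. For $\gamma\in(0,1)$, $\Pr[|\|g\|^2-b|\ge\gamma b]\le2\exp(-\gamma^2b/8)$. For 1-Lipschitz $f$ and $t\ge0$, $\Pr[f(g)\ge\mathbb Ef(g)+t]\le\exp(-t^2/2)$.*
2. *The first $b$ coordinates of a uniform unit vector in $\mathbb R^{b+2}$ are uniform in the unit ball of $\mathbb R^b$. Hence a uniform point of that ball, multiplied by an independent $\chi_{b+2}$ variable, has law $\mathcal N(0,I_b)$.*
3. *Let $2N<B$, and take a finite field with more than $B$ elements. A word of length $B$ has a syndrome of $2N$ symbols from which it can be recovered in polynomial time, given any word that differs from it in at most $N$ places.*

*Proof of Theorem 3.4.* We take $d$ large throughout.

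**Size and time.** The colors take $Bk_0=\frac d2\log_2(1+\sigma^2/v)+O(\gamma d)$ bits. We view the symbols $(t_j,z_j)\bmod Z$ as elements of the field of size $Z^{b+1}>B$. The syndrome then takes $O(d/\ln^2d)$ bits.

The unit ball contains a cube of half-side $b^{-1/2}$, so $1/\nu\le b^{b/2}=d^{o(1)}$. Step 1 examines $1/\nu$ grids per block in expectation. Step 4 examines at most $b/\nu$ grids, and at most $(r_0/\rho_j+1)^b=d^{o(1)}$ points in each. The other steps take polynomial time.

**Part 1.** Condition on $O$ and $\rho_j$. Each grid $s_{j,t}+2\rho_j\mathbb Z^b$ has exactly one point in the cube $u_j+[-\rho_j,\rho_j)^b$. These points are independent and uniform in the cube. The first to fall in the inscribed ball is therefore uniform in that ball.

Now average over $\rho_j$. By Fact B.1(2), given $O$, the vectors $c_j(t_j,z_j)-u_j$ are independent with law $\mathcal N(0,vI_b)$. Rotation invariance gives $\hat x\sim\mathcal N(x,vI)$.

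**Part 2.** Note that $\gamma^2b=\sqrt b$, and that $\exp(-\Omega(\sqrt b))=o(\ln^{-4}d)$. Call block $j$ *heavy* if $\|u_j-u'_j\|^2>(1+\gamma)\sigma^2b$.

*Few blocks are heavy.* The vector $O(x-x')$ has the law of $\|x-x'\|\,g/\|g\|$ for $g\sim\mathcal N(0,I_d)$. Except with negligible probability, $\|g\|^2\ge d/(1+\gamma/3)$. In that case a heavy block must satisfy $\|g_j\|^2\ge(1+\gamma/2)b$. These last events are independent, each of probability $\exp(-\Omega(\sqrt b))$. By Hoeffding's inequality, at most $B/(2\ln^4d)$ blocks are heavy, except with negligible probability.

*Other blocks are usually guessed correctly.* Fix $O$ and a block that is not heavy. A wrong guess requires one of four events:

- $\rho_j<(1-\gamma)\sqrt{vb}$. This has probability $\exp(-\Omega(\sqrt b))$.
- $t_j>b/\nu$. This has probability at most $\exp(1-b)$.
- $\|c_j(t_j,z_j)-u'_j\|>r_0$. This vector has law $\mathcal N(u_j-u'_j,vI_b)$, so its expected norm is at most $(1+\gamma/2)\sqrt{(v+\sigma^2)b}$. The event has probability at most $\exp(-\sqrt b/8)$.
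- A listed pair other than $(t_j,z_j)$ has the stored color.

For the last event, fix $\rho_j\ge(1-\gamma)\sqrt{vb}$. Each grid has $\nu(r_0/\rho_j)^b$ points within $r_0$ of $u'_j$ in expectation. So the expected length of the list is at most
$$
b\,(r_0/\rho_j)^b\le b\exp(3\gamma b)\,(1+\sigma^2/v)^{b/2}.
$$
Colors are independent of the grids. Multiplying by $2^{-k_0}$ bounds the probability of the event by $b\exp(-\gamma b)$.

Given $O$, the blocks are independent. By Hoeffding's inequality again, at most $B/(2\ln^4d)$ blocks that are not heavy are guessed wrongly, except with negligible probability. Fact B.1(3) then recovers every pair modulo $Z$.

*The lifts are correct.* We have $t_j\le Z$ for all $j$, except with probability at most $B\exp(-\nu Z)$. The true $z_j$ lies within $(\rho_j+\varepsilon)/(2\rho_j)$ of $(u'_j-s_{j,t_j})/(2\rho_j)$. This distance is below $Z/2$ whenever $\rho_j>\varepsilon/(Z-1)$. Since $\Pr[\chi_{b+2}\le s]\le s$, that condition fails for some $j$ with probability at most $B\varepsilon/((Z-1)\sqrt v)$.

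Both probabilities are negligible. So all pairs are recovered, the hash matches, and the output is $\hat x$.

**Part 3.** If the request is accepted, the recovered string has the stored hash value. Either it is the original string, and the output is $\hat x$, or the two strings form a collision. ∎

## C Analysis of the Trade-off

The lower bound uses the Gaussian distortion–rate function.

**Fact C.1** (Cover & Thomas, 2006, Chapter 10). *If $w\sim\mathcal N(0,I_N)$ and $I(w;S)\le NR$ bits, then $\mathbb E\|w-\mathbb E[w\mid S]\|^2\ge N4^{-R}$. Equivalently, $\mathbb E\|\mathbb E[w\mid S]\|^2\le N(1-4^{-R})$.*

### C.1 The Lower Bound

An accurate estimate must correlate with the data. Forgetting removes its correlation with the deleted data, and the attack forces it to have almost no correlation with the request noise. These conditions together make it depend on a component of the data that the requests do not reveal, and that dependence must come from memory.

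*Proof of Theorem 4.1(1).* Write $X_j=\mu+z_j$, and let $F_j$ indicate $j\in F$. Draw $\xi_j$ and a corruption indicator $C_j\sim{\rm Bernoulli}(p)$ for every $j$, including users who make no request. Put $\tau=\sigma t/\sqrt d$ and $e_j=\sigma\xi_j+C_j\theta$. The requests are $X_j+e_j$ for $j\in F$. Include all of the scheme's coins in its key.

For random vectors, write $[V,W]=\mathbb E\langle V,W\rangle$ and $|V|=[V,V]^{1/2}$. Let $\Delta=\hat\mu-\mu$. We may assume $K<\infty$, and we have
$$
|\Delta|\sqrt{nd}=Kd.
$$

**Step 1: correlation with the data.** Given $X$, the posterior mean of $\mu$ is $\sum_jX_j/(n+1)$. Hence
$$
W=\sum_jz_j-\mu=\sum_jX_j-(n+1)\mu
$$
has conditional mean zero. Since $\hat\mu$ and $\mu$ are independent given $X$, we get $[\hat\mu,W]=0$. Also $[\mu,W]=-d$. Therefore
$$
\Big[\Delta,\sum_jz_j\Big]=d+[\Delta,\mu]\ge d\big(1-K/\sqrt n\big). \tag{2}
$$

**Step 2: little correlation with deleted data.** Let $V=\sum_{j\in H}z_j$ and $G=(\mu,H,\hat\mu)$. Let $P_G$ be the law of $V$ given $G$, and let $P'_G=\mathcal N(0,|H|I)$. By forgetting, their total variation distance $T_G$ satisfies $\mathbb ET_G\le\eta$. Since $P'_G$ is centered, Cauchy–Schwarz gives
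$$
\|\mathbb E[V\mid G]\|^2\le2T_G\int\|y\|^2\,d(P_G+P'_G)(y).
$$
Both $P_G$ and $P'_G$ average to the law of $V$, and $\mathbb E\|V\|^4\le3(nd)^2$. Also $\mathbb ET_G^2\le\eta$. By Cauchy–Schwarz and Jensen's inequality,
$$
|\mathbb E[V\mid G]|^2\le4\sqrt{3\eta}\,nd\le9\sqrt\eta\,nd .
$$
The vector $\Delta$ is a function of $G$. The corrupt requesters satisfy $|\sum_{j\in F\setminus H}z_j|^2\le pnd$. Hence
$$
\Big|\Big[\Delta,\sum_{j\in F}z_j\Big]\Big|\le Kd\,(3\eta^{1/4}+\sqrt p). \tag{3}
$$

**Step 3: little correlation with request noise.** Condition on all $F_j$ and $C_j$. The centered Gaussian vector
$$
\sum_jF_jC_j\xi_j-\frac{\sigma}{\tau^2}\,\theta
$$
has cross-covariance $(\sigma C_j-\sigma C_j)I=0$ with each $e_j$ for $j\in F$. It is therefore independent of these $e_j$, of $\mu$, of the data and of the key, jointly. So it is orthogonal to $\Delta$. Using $t^2=\sqrt{d/n}$,
$$
\Big|\Big[\Delta,\sum_jF_jC_j\xi_j\Big]\Big|=\frac\sigma{\tau^2}\,\big|[\Delta,\theta]\big|\le\frac{|\Delta|\,d}{t}=Kdt. \tag{4}
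$$

We now pass from corrupt requests to all requests, using the fact that the two kinds are hard to tell apart. Let
$$
Y_j=\mathbb E[(C_j-p)\xi_j\mid e_j,\theta].
$$
Given $\theta$, the pairs $(C_j,\xi_j)$ are independent, so the $Y_j$ are independent and centered. Conditioning on $\theta$, all $e_j$, $F$, $\mu$, the data and the key shows that
$$
\Big|\Big[\Delta,\sum_jF_j(C_j-p)\xi_j\Big]\Big|=\Big|\Big[\Delta,\sum_jF_jY_j\Big]\Big|\le|\Delta|\sqrt n\,|Y_1|. \tag{5}
$$

To bound $|Y_1|$, let $\pi_1=\Pr[C_1=1\mid e_1,\theta]$. Since $\sigma\xi_1=e_1-C_1\theta$,
$$
\sigma Y_1=(\pi_1-p)e_1-(1-p)\pi_1\theta .
$$
The log-odds of $\pi_1$ and of $p$ differ by $\ell=(\langle e_1,\theta\rangle-\|\theta\|^2/2)/\sigma^2$. The logistic function is $\frac14$-Lipschitz, so $\pi_1$ and $p$ differ by at most a quarter of the magnitude of $\ell$. With $\theta'=\theta/\sigma$, this gives the pointwise bound
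$$
\|Y_1\|\le\tfrac14\Big({\rm abs}\langle\xi_1,\theta'\rangle+\tfrac12\|\theta'\|^2\Big)\big(\|\xi_1\|+\|\theta'\|\big)+\|\theta'\|.
$$
Here $\theta'\sim\mathcal N(0,t^2I/d)$ and $t\le1$. The first bracket has $L^4$ norm $O(t)$, and the second has $L^4$ norm $O(\sqrt d)$. Thus $|Y_1|=O(t\sqrt d)$.

Combining (4) and (5), dividing by $p$, and using $t/p=\sqrt p$, we obtain
$$
\Big|\Big[\Delta,\sum_{j\in F}\xi_j\Big]\Big|=O(Kd\sqrt p). \tag{6}
$$
Also $[\Delta,\sum_{j\notin F}\xi_j]=0$, because those noise vectors are never used.

**Step 4: isolating what the requests do not reveal.** Define
$$
c_j=1-\frac{F_j}{\alpha},\qquad u_j=\frac{z_j+\sigma\xi_j}{\sqrt{1+\sigma^2}},\qquad w_j=\frac{\sigma z_j-\xi_j}{\sqrt{1+\sigma^2}}.
$$
The $c_j$ are independent, with mean zero and variance $\beta=(1-\alpha)/\alpha$. The $u_j$ and $w_j$ are independent standard Gaussian vectors.

Recall that $\sqrt p=(d/n)^{1/12}\ge n^{-1/2}$. By (2), (3) and (6), for a suitable $C_{\alpha,\sigma}$,
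$$
\begin{aligned}
\Big[\Delta,\sum_jz_j\Big]&\ge d(1-\kappa K),\\
\Big[\Delta,\sum_jc_ju_j\Big]&\ge d\sqrt{1-D}\,(1-\kappa K),\\
\Big[\Delta,\sum_jc_jw_j\Big]&\ge d\sqrt D\,(1-\kappa K).
\end{aligned} \tag{7}
$$

**Step 5: using the memory bound.** Let $S$ consist of the key, $M$, $\mu$ and all $u_j$. Put $\hat w_j=\mathbb E[w_j\mid S]$. The vector $w=(w_j)_j$ is independent of the key, $\mu$ and the $u_j$, so $I(w;S)\le ndR$. Fact C.1 gives
$$
\sum_j|\hat w_j|^2\le nd(1-4^{-R}).
$$
Request $j$ equals $\mu+\sqrt{1+\sigma^2}\,u_j+C_j\theta$. So $\Delta$ is a function of $S$ and $(F,(C_j)_j,\theta)$, and this triple is independent of $(S,w)$. We may therefore replace $w_j$ by $\hat w_j$ in (7).

Consider
$$
V_0=\sum_jz_j,\qquad V_1=\sum_jc_ju_j,\qquad V_2=\sum_jc_j\hat w_j .
$$
The $c_j$ are centered and independent of $(z,u,\hat w)$. Hence $[V_0,V_1]=[V_0,V_2]=0$, and
$$
[V_1,V_2]=\beta\sum_j[u_j,\hat w_j]=\beta\sum_j[u_j,w_j]=0.
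$$
Their squared norms are $nd$, $\beta nd$, and at most $\beta nd(1-4^{-R})$.

If $\kappa K\ge1$, the claimed bound holds already. Otherwise, Bessel's inequality and (7) give
$$
K^2\ge(1-\kappa K)^2\left(1+\frac{1-D}{\beta}+\frac{D}{\beta(1-4^{-R})}\right)=(1-\kappa K)^2K_*^2 .
$$
Rearranging yields $K\ge K_*/(1+\kappa K_*)$. ∎

### C.2 The Matching Scheme

*Proof of Theorem 4.1(2).* Fix a small $a\in(0,R)$. Use Algorithm 2 with tolerance $\sqrt{(D+a)d}$, hash length $o(d)$, and
$$
v=\frac{D+a}{4^{R-a}-1}.
$$
It produces copies $\hat X_j=X_j+\zeta_j$. By Theorem 3.4(1), the $\zeta_j$ are independent $\mathcal N(0,vI)$ vectors, independent of the data and the requests.

**Learning.** Store the digests and two vectors:

- the sample mean rounded to the grid $n^{-1}\mathbb Z^d$, denoted $\bar X$;
- the vector $T+U$ rounded to $\mathbb Z^d$, where $T=\sum_j(X_j+\alpha\zeta_j)$ and $U$ is a key entry uniform in $[0,1)^d$.

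Subtracting $U$ from the second vector gives $T+U'$, where $U'$ is uniform in $[-\frac12,\frac12]^d$ and independent of the data, the requests and the $\zeta_j$. Both vectors fit in $O(d\log d)$ bits, except on an event of negligible probability, on which we store zeros. The total is $nd(R-a+o(1))$ bits, which is at most $ndR$ for large $d$.

**Unlearning.** Replace each request $x'_i$ by
$$
x''_i=\bar X+\frac{x'_i-\bar X}{1+\sigma^2},
$$
and recover $\hat X_i$ from $x''_i$. Output the projection of
$$
\tilde\mu=\frac{T+U'-\sum_{i\in F}\hat X_i}{n-|F|}
$$
onto the ball of radius $2\sqrt d$. Output $0$ if a request is rejected or $|F|=n$.

**Every copy is recovered.** If the attack adds $a_i$ to request $i$, then
$$
x''_i-X_i=\frac{\sigma\xi_i-\sigma^2z_i}{1+\sigma^2}+\frac{\sigma^2(\bar X-\mu)+a_i}{1+\sigma^2}.
$$
The first term has law $\mathcal N(0,DI)$. The second has norm $o(\sqrt d)$ except with negligible probability, under the blind attack as well as under the bounded attacks.

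The vector $x''_i$ does not depend on the keys. Theorem 3.4(2) and a union bound over $n\le d^{O(1)}$ users show that all requested copies are recovered, except with negligible probability. On that event,
$$
\tilde\mu=\frac{\sum_{j\notin F}X_j+\sum_j(\alpha-F_j)\zeta_j+U'}{n-|F|}. \tag{8}
$$

**Forgetting.** Given $\mu$ and $H$, the right side of (8) is independent of $X_H$. So the scheme is ${\rm negl}(d)$-forgetting.

**Error.** Except with negligible probability, $|F|=\alpha n+O(n^{3/4})$. For such $F$, the right side of (8) has mean squared error
$$
d\,\frac{(n-|F|)+v\sum_j(\alpha-F_j)^2+1/12}{(n-|F|)^2}=(1+o(1))\,\frac dn\cdot\frac{1+\alpha v}{1-\alpha}.
$$
Projection does not increase the error when $\|\mu\|\le2\sqrt d$, which fails with negligible probability. The squared error is always at most $(2\sqrt d+\|\mu\|)^2$. By Cauchy–Schwarz, all the exceptional events together contribute ${\rm negl}(d)=o(d/n)$.

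Thus $K^2\le(1+\alpha v)/(1-\alpha)+o(1)$. As $a\to0$, we have $v\to D/(4^R-1)$, so a small enough $a$ gives $K^2\le K_*^2+\iota+o(1)$. ∎
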